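# A coupling proof of the permutation limit theorem for the quadratic assignment procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic assignment procedure (QAP) tests for association between two dyadic arrays by relabeling the units of one of them. Shi and Ding (2024) proved that the permutation distribution of the studentized correlation converges almost surely to the standard normal law. This makes QAP asymptotically valid when the arrays are merely uncorrelated. We give a short proof. It has two ingredients: (a) a matching of the observed units to fresh independent units, and (b) the fact that second moments multiply when independent arrays are multiplied. Together they reduce both the statistic and its variance estimator to i.i.d. averages, so no limit theorem for permutation statistics is needed. The proof requires only finite second moments, allows idiosyncratic dyadic noise, and extends to the multiple regression QAP.

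## 1 Introduction to the limit theory of QAP

QAP goes back to Mantel (1967) and Hubert and Schultz (1976). Krackhardt (1988) and Dekker et al. (2007) developed its regression version, MRQAP. These tests are exact under a strong null hypothesis of independence, but they are often used for the weak null hypothesis of zero correlation. With independent observations, studentization reconciles the two hypotheses (Janssen, 1997; Chung and Romano, 2013; DiCiccio and Romano, 2017). Shi and Ding (2024), henceforth SD, established the same principle for dyadic data. Their central result is the almost sure limit of the permutation distribution, with and without studentization (SD, Theorems 3.3 and 3.4).

SD analyze the numerator and the denominator separately. For the numerator, they decompose a double-indexed permutation statistic as in Barbour and Chen (2005) and invoke a combinatorial central limit theorem. They then verify its maximal and uniform integrability conditions along almost every data sequence. For the denominator, they develop a variance bound for permutation statistics with any number of indices. We know of no other proof of their theorem. Later work includes concentration inequalities for double-indexed statistics (Zou et al., 2026), MRQAP for counts (Dekker and Krause, 2026), and studentized permutation of scores from independent observations (Ai and Niu, 2026).

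We replace both parts of SD's argument by one approximation. Up to a negligible error, the product of the two relabeled arrays is $\xi_i+\xi_j$ with i.i.d. $\xi_i$'s. This has three benefits. First, the only central limit theorem used is the one for i.i.d. vectors. Second, the variance estimator needs no separate analysis. Third, SD's envelope and fourth moment conditions disappear, and the proof covers idiosyncratic noise, an extension that they conjectured.

The ingredients have classical sources. Hájek (1961) approximated a linear permutation statistic in mean square by a sum of independent variables, and in one dimension our matching is the pairing by ranks that he used. Chung and Romano (2013) coupled permuted and i.i.d. samples in multi-sample problems. The matching lemma is a form of the convergence of empirical distributions in the quadratic Wasserstein distance (Bickel and Freedman, 1981). The moment count is that of Hoeffding (1948), and it also underlies the permutation variance in Mantel (1967). We prove the versions that we need. Our contribution is to combine them so that one coupling of the units controls the whole studentized dyadic statistic.

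Section 2 describes the model. Section 3 states the results for QAP, and Section 4 those for MRQAP. Section 5 concludes. The proofs are in the supplementary material, where Sections A and B.1 contain the entire proof of the main theorem.

**Notation.** Let $[n]=\{1,\dots,n\}$, with $n\ge4$. An *array* is a symmetric family $x=(x_{ij})_{i\ne j\in[n]}$ of scalars or vectors. Products of arrays are entrywise, and $|\cdot|$ is the Euclidean or Frobenius norm. For a permutation $\pi$ of $[n]$, let $x_\pi=(x_{\pi(i)\pi(j)})$. Define

$$
\bar x_i=\frac1{n-1}\sum_{j:j\ne i}x_{ij},\qquad \bar x=\frac1n\sum_i\bar x_i,\qquad \tilde x=x-\bar x,
$$

$$
\hat H(x)=\frac1n\sum_i\bar x_i\bar x_i^\top,\qquad \|x\|=\Big(\frac1n\sum_i|\bar x_i|^2\Big)^{1/2}.
$$

Then $\|\cdot\|$ is a seminorm, and the Cauchy–Schwarz inequality gives

$$
|\hat H(x+r)-\hat H(x)|\le 2\|x\|\|r\|+\|r\|^2. \tag{1.1}
$$

We write $\rightsquigarrow$ for convergence in distribution and $\Phi$ for the standard normal distribution function.

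## 2 Setting and model for QAP

We work with the following model.

**Assumption 2.1.** The unit features $X_1,X_2,\dots$ are i.i.d. The noise variables $\zeta_{ij}=\zeta_{ji}$, $i<j$, are i.i.d. and independent of the features. Each observed array is a *kernel array*: its $(i,j)$ entry is a fixed measurable function of $(X_i,X_j,\zeta_{ij})$, symmetric in the first two arguments, with a finite second moment.

SD's model for QAP is the case $X_i=(R_i,S_i)$, $a_{ij}=\alpha(R_i,R_j)$ and $b_{ij}=\beta(S_i,S_j)$, without noise.

The *first-order projections* of a kernel array $b$ are the i.i.d. variables $\mathbb E(b_{ij}\mid X_i)-\mathbb Eb_{ij}$, where $j\ne i$ is arbitrary. Let $H_b$ be their covariance matrix, written $\eta_b$ when $b$ is scalar.

For scalar arrays $a$ and $b$, the weak and strong null hypotheses are

$$
\mathrm H_{0\mathrm w}:\operatorname{Cov}(a_{12},b_{12})=0,\qquad \mathrm H_{0\mathrm s}:\text{ the arrays $a$ and $b$ are independent}.
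$$

In SD's model, $\mathrm H_{0\mathrm s}$ holds when $R_i$ and $S_i$ are independent.

QAP compares a statistic $T=T(a,b)$ with $T^\pi=T(a_\pi,b)$, where $\pi$ is a uniform permutation independent of the data. The permutation distribution is

$$
\mathcal L(t;T^\pi)=\frac1{n!}\sum_\pi\mathbf 1\{T^\pi\le t\}.
$$

## 3 Limit theory for QAP

### 3.1 Test statistics and their sampling distributions

The Pearson correlation and its studentized version are

$$
\hat\rho=\frac{\overline{\tilde a\tilde b}}{\big(\overline{\tilde a^2}\cdot\overline{\tilde b^2}\big)^{1/2}},\qquad T=\frac{\sqrt n\,\overline{\tilde a\tilde b}}{2\hat H(\tilde a\tilde b)^{1/2}}.
$$

Up to a deterministic factor tending to one, $T$ is SD's $\sqrt n\hat\rho/\hat v^{1/2}$. Throughout, a statistic is set to zero when it is undefined.

The sampling distributions follow from standard U-statistic arguments (SD, Theorems 3.1 and 3.2). We include them for completeness.

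**Proposition 3.1 (Sampling distributions).** *Under Assumption 2.1 and $\mathrm H_{0\mathrm w}$, suppose that $\phi=(a-\mathbb Ea_{12})(b-\mathbb Eb_{12})$ has a finite second moment and $\eta_\phi>0$. Then $T\rightsquigarrow\mathcal N(0,1)$ and $\sqrt n\hat\rho\rightsquigarrow\mathcal N(0,\nu_{\mathrm w})$, where $\nu_{\mathrm w}=4\eta_\phi/\{\operatorname{Var}(a_{12})\operatorname{Var}(b_{12})\}$.*

### 3.2 Permutation distributions

The main theorem assumes neither null hypothesis.

**Theorem 3.1 (Permutation distributions).** *Under Assumption 2.1, suppose that $\eta_a>0$ and $\eta_b>0$. Let $\nu_{\mathrm s}=4\eta_a\eta_b/\{\operatorname{Var}(a_{12})\operatorname{Var}(b_{12})\}$. Then, almost surely,*

$$
\sup_{t\in\mathbb R}\big|\mathcal L(t;T^\pi)-\Phi(t)\big|\to0,\qquad \sup_{t\in\mathbb R}\big|\mathcal L(t;\sqrt n\hat\rho^\pi)-\Phi(t/\sqrt{\nu_{\mathrm s}})\big|\to0 .
$$

Theorem 3.1 contains SD's Theorems 3.3 and 3.4. Those theorems also assume $|\alpha(r,r')|\le\kappa(r)+\kappa(r')$ with $\mathbb E\kappa(R)^4<\infty$, and likewise for $\beta$. We need only the second moments that define the population correlation.

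Theorem 3.1 follows from a joint limit for the numerator and the denominator. Say that a sequence of random arrays $z$, one for each $n$, *satisfies* $\mathrm{CLT}(H)$ if

$$
\sqrt n\,\bar z\rightsquigarrow\mathcal N(0,4H)\qquad\text{and}\qquad \hat H(z)\to H\text{ in probability}.
$$

**Proposition 3.2 (Joint limit).** *Let $a$ be a scalar kernel array and $b$ a vector kernel array. For almost every data sequence, both $\tilde a_\pi\tilde b$ and $\tilde a\tilde b_\pi$ satisfy $\mathrm{CLT}(\eta_aH_b)$ under the uniform law of $\pi$.*

Table 1 compares our proof with the original one.

**Table 1.** The two proofs of the permutation limit theorem.

| Task | SD | This paper |
|---|---|---|
| Reduction to a single index | Decomposition of a double-indexed statistic | Second moments multiply (Lemma A.2) |
| Normal limit | Combinatorial central limit theorem | Matching (Lemma A.3) and the i.i.d. central limit theorem |
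| Maxima and uniform integrability of row means | Envelope bounds | Not needed |
| Variance estimator | Variance bound for $K$-indexed statistics, with fourth moments | Follows from the same approximation as the numerator |

The validity of studentized QAP follows in the usual way. Let $p_{\mathrm{QAP}}=(n!)^{-1}\sum_\pi\mathbf 1\{|T^\pi|\ge|T|\}$.

**Corollary 3.1.** *Let $t\in(0,1)$. Under Assumption 2.1 and $\mathrm H_{0\mathrm s}$, we have $\mathbb P(p_{\mathrm{QAP}}\le t)\le t$ for every $n$. Under the conditions of Proposition 3.1 and Theorem 3.1, we have $\mathbb P(p_{\mathrm{QAP}}\le t)\to t$.*

## 4 MRQAP for regression coefficients

### 4.1 The Wald statistic and its sampling distribution

Let $a$, $b$ and $c$ be kernel arrays with values in $\mathbb R$, $\mathbb R^p$ and $\mathbb R^q$, where $q=0$ is allowed. Put $w=(b^\top,c^\top)^\top$, and assume throughout this section that $\Sigma=\operatorname{Cov}(w_{12})$ is nonsingular.

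Regress $a$ on $(1,b,c)$ by least squares. Let $\hat\vartheta$ be the coefficient of $b$ and $\hat e$ the residual array. With $F=(I_p,0_{p\times q})^\top$ and $\hat\Sigma=\overline{\tilde w\tilde w^\top}$, SD's Wald statistic is

$$
W=n\hat\vartheta^\top\hat V^{-1}\hat\vartheta,\qquad \hat V=4F^\top\hat\Sigma^{-1}\hat H(\hat e\tilde w)\hat\Sigma^{-1}F .
$$

Let $\vartheta$ and $e$ be the corresponding coefficient and residual in the population regression.

**Proposition 4.1 (Sampling distribution of $W$).** *Suppose that $\vartheta=0$, that $\phi=e(w-\mathbb Ew_{12})$ has a finite second moment, and that $F^\top\Sigma^{-1}H_\phi\Sigma^{-1}F$ is positive definite. Then $W\rightsquigarrow\chi^2_p$.*

### 4.2 Permutation distributions under four strategies

Let $u$ and $v$ be the population residuals of $a$ and $b$ on $(1,c)$, and let $\hat u$ and $\hat v$ be the sample residuals. Table 2 lists the four strategies studied by SD. The third is due to Dekker et al. (2007), and the fourth adapts Freedman and Lane (1983). Each strategy refits the stated regression, including its variance estimator, to obtain $\hat\vartheta^\pi$ and $W^\pi$.

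**Table 2.** Permutation strategies. The last column is used only in the proof.

| Permuted array | Regression | $(y^\circ,x^\circ)$ | $(y,x)$ |
|---|---|---|---|
| $a$ | $a_\pi$ on $(1,b,c)$ | $(a,v)$ | $(\tilde a_\pi,\hat v)$ |
| $b$ | $a$ on $(1,b_\pi,c)$ | $(u,b)$ | $(\hat u,\tilde b_\pi)$ |
| $\hat v$ | $a$ on $(1,\hat v_\pi,c)$ | $(u,v)$ | $(\hat u,\hat v_\pi)$ |
| $\hat u$ | $\hat u_\pi$ on $(1,b,c)$ | $(u,v)$ | $(\hat u_\pi,\hat v)$ |

**Theorem 4.1 (Permutation distribution of $W$).** *Fix a row of Table 2. Suppose that $H=\eta_{y^\circ}H_{x^\circ}$ is positive definite, and let $M=\operatorname{Cov}(x^\circ_{12})$. For almost every data sequence, $\sqrt n\hat\vartheta^\pi\rightsquigarrow\mathcal N(0,4M^{-1}HM^{-1})$ and*

$$
\sup_{t\in\mathbb R}\big|\mathcal L(t;W^\pi)-\mathbb P(\chi_p^2\le t)\big|\to0 .
$$

In SD's linear model with $\vartheta=0$, the residual $u_{ij}$ equals $\epsilon(R_i,R_j)+\zeta_{ij}$ up to a constant, so $\eta_u$ is their $\eta_{1,\epsilon}$. Also, $H_b$ and $H_v$ are positive definite whenever $H_w$ is. Theorem 4.1 therefore gives their Theorem 4.3 (first row, $q=0$), Theorem 5.1 (second row), and Theorems A.3 and A.4 (all rows).

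This comparison uses two conditions that SD leave implicit. Their last three theorems do not restate $\vartheta=0$, but their proofs use it, and we read the statements accordingly. Permuting $a$ with $q>0$ needs $\eta_a>0$, in their argument as in ours, because the limiting variance is proportional to $\eta_a$.

## 5 Discussion

The coupling explains why studentization works. For almost every data set, the relabeled arrays behave like independent arrays with the same first-order variances as the observed ones. The permutation variance is therefore $\nu_{\mathrm s}$, whatever the dependence in the data, and the variance estimator computed after relabeling recovers it.

The argument has two limitations. First, it gives no rate of convergence. Second, when $\eta_a\eta_b=0$, Proposition 3.2 remains true but does not determine the limit of $T^\pi$. SD's theorems exclude this case as well.

## References

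Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.

Barbour, A. D. and Chen, L. H. Y. (2005). The permutation distribution of matrix correlation statistics. In *Stein's Method and Applications*, 223–245. World Scientific.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.*, 9:1196–1217.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.*, 41:484–507.

Dekker, D., Krackhardt, D., and Snijders, T. A. B. (2007). Sensitivity of MRQAP tests to collinearity and autocorrelation conditions. *Psychometrika*, 72:563–581.

Dekker, D. and Krause, R. W. (2026). Permutation tests for Poisson network regression: Double semi-partialling, studentized statistics and actor effects. arXiv:2611.34219.

DiCiccio, C. J. and Romano, J. P. (2017). Robust permutation tests for correlation and regression coefficients. *J. Amer. Statist. Assoc.*, 112:1211–1220.

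Eagleson, G. K. and Weber, N. C. (1978). Limit theorems for weakly exchangeable arrays. *Math. Proc. Cambridge Philos. Soc.*, 84:123–130.

Freedman, D. and Lane, D. (1983). A nonstochastic interpretation of reported significance levels. *J. Bus. Econom. Statist.*, 1:292–298.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.*, 32:506–523.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325.

Hubert, L. and Schultz, J. (1976). Quadratic assignment as a general data analysis strategy. *British J. Math. Statist. Psych.*, 29:190–241.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.*, 36:9–21.

Krackhardt, D. (1988). Predicting with networks: Nonparametric multiple regression analysis of dyadic data. *Social Networks*, 10:359–381.

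Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Res.*, 27:209–220.

Shi, L. and Ding, P. (2024). Asymptotic theory of the quadratic assignment procedure for dyadic data analysis. arXiv:2411.00947.

---

# Supplementary material

Section A proves three lemmas, and Section B proves the results of the paper. Beyond textbook facts, we use only the following strong law.

**Strong law.** *Under Assumption 2.1, let $Y_{i_1\dots i_k}$ be a fixed integrable function of $(X_{i_l})_{l\le k}$ and $(\zeta_{i_li_m})_{l<m\le k}$. Its average over all tuples of distinct indices in $[n]$ converges almost surely to $\mathbb EY_{1\dots k}$.*

Without noise, this is the usual strong law for U-statistics. The general case follows from Eagleson and Weber (1978, Theorem 3). We need only $k\le3$.

## A Three lemmas

### A.1 Additive arrays

Call a sequence of random arrays $r$ *negligible* if $\sqrt n|\bar r|+\|r\|\to0$ in probability. Sums of negligible arrays are negligible. By (1.1), adding a negligible array preserves $\mathrm{CLT}(H)$.

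**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. from a fixed law with mean zero and covariance $H$. Then $z_{ij}=\xi_i+\xi_j$ satisfies $\mathrm{CLT}(H)$.*

*Proof.* With $\bar\xi=n^{-1}\sum_i\xi_i$, we have $\bar z=2\bar\xi$ and $\bar z_i=\{(n-2)\xi_i+n\bar\xi\}/(n-1)$. Apply the central limit theorem to $\bar\xi$ and the law of large numbers to $n^{-1}\sum_i\xi_i\xi_i^\top$. ∎

### A.2 Products of independent arrays

A scalar random array $x$ is *exchangeable* if $x_\tau$ has the law of $x$ for every fixed permutation $\tau$. Such an array has only three second moments,

$$
m_2(x)=\mathbb Ex_{12}^2,\qquad m_1(x)=\mathbb Ex_{12}x_{13},\qquad m_0(x)=\mathbb Ex_{12}x_{34},
$$

and $|m_1|\le m_2$. Each dyad shares one unit with $2(n-2)$ dyads and is disjoint from $\binom{n-2}{2}$ dyads. Expanding the squares therefore gives

$$
\mathbb E\|x\|^2=\frac{m_2+(n-2)m_1}{n-1},\qquad
n\,\mathbb E\bar x^2=\frac{2m_2+4(n-2)m_1+(n-2)(n-3)m_0}{n-1}. \tag{A.1}
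$$

In particular,

$$
m_2=O(1),\quad m_1\to0,\quad nm_0\to0\qquad\Longrightarrow\qquad x\text{ is negligible}. \tag{A.2}
$$

Call a sequence of exchangeable arrays *balanced* if $\mathbb Ex_{12}^2+n\,\mathbb E\bar x^2=O(1)$.

**Lemma A.2.** *If $x$ and $y$ are independent and balanced, and $\mathbb E\|x\|^2\to0$, then $xy$ is negligible.*

*Proof.* The first identity in (A.1) gives $m_1(x)\to0$. The second shows that $m_0(x)$ and $m_0(y)$ are $O(1/n)$. By independence, $xy$ is exchangeable and $m_k(xy)=m_k(x)m_k(y)$ for each $k$. Hence $m_2(xy)=O(1)$, $m_1(xy)\to0$ and $m_0(xy)=O(1/n^2)$. Apply (A.2). ∎

### A.3 Matching with a fresh sample

We write $\mathbb E^*$ for expectation with the data held fixed.

**Lemma A.3.** *Let $f_1,f_2,\dots$ be i.i.d. vectors with law $P$ and a finite second moment. For almost every realization, one can construct, for each $n$, a uniform permutation $\pi$ and an i.i.d. sample $f_1^*,\dots,f_n^*$ from $P$ such that the $n$ pairs $(\pi(i),f_i^*)$ are exchangeable and*

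$$
\mathbb E^*|f_{\pi(1)}-f_1^*|^2\to0 .
$$

*Proof.* Draw the $f_i^*$'s, and choose $\pi$ uniformly among the minimizers of

$$
D(\pi)=\frac1n\sum_i|f_{\pi(i)}-f_i^*|^2.
$$

Relabeling the fresh sample by $\tau$ replaces each minimizer $\pi$ by $\pi\circ\tau$. Hence the pairs are exchangeable. It follows that $\pi$ is uniform and that $\mathbb E^*|f_{\pi(1)}-f_1^*|^2=\mathbb E^*\min D$.

Given $\varepsilon>0$, choose a measurable map $Q$ with finitely many values such that $\int|f-Q(f)|^2\,dP\le\varepsilon$. Let $L$ be the diameter of its range. Let $N_k$ and $N_k^*$ count its $k$th value in the two samples. Some permutation pairs equal values of $Q$ at all but at most $\sum_k|N_k-N_k^*|$ indices. Therefore

$$
\mathbb E^*\min D\le\frac3n\sum_i|f_i-Q(f_i)|^2+3\varepsilon+3L^2\sum_k\mathbb E^*\Big|\frac{N_k}n-\frac{N_k^*}n\Big| .
$$

The frequencies $N_k/n$ and $N_k^*/n$ converge to the same constant, almost surely and in mean respectively. By the strong law, the upper limit of the right side is thus at most $6\varepsilon$ almost surely. Take $\varepsilon=1,1/2,1/3,\dots$. ∎

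## B Proofs of the results in the paper

### B.1 Proofs of Proposition 3.2 and Theorem 3.1

*Proof of Proposition 3.2.* Subtracting constants, assume that $a$ and $b$ have population mean zero. Let $f_i$ and $g_i$ be their first-order projections, and put $h_{ij}=a_{ij}-f_i-f_j$. Given $X_1$, the variables $h_{12}$ and $h_{13}$ are independent with mean zero. The strong law therefore gives, almost surely,

$$
\bar a\to0,\qquad \overline{a^2}+\overline{h^2}=O(1),\qquad \frac1{n(n-1)(n-2)}\sum_{i,j,k\text{ distinct}}h_{ij}h_{ik}\to0 . \tag{B.1}
$$

The same holds for each coordinate of $b$. Fix a data sequence for which these limits hold and for which Lemma A.3 applies to both $(f_i)$ and $(g_i)$. All moments below are conditional on this sequence.

**Step I. Couple the two arrays independently.** Take $(\pi,f^*)$ and $(\sigma,g^*)$ from Lemma A.3, independently of each other, and set

$$
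a^*_{ij}=f_i^*+f_j^*,\qquad b^*_{ij}=g_i^*+g_j^*.
$$

Relabeling an array $z$ changes neither $\bar z$ nor $\hat H(z)$. The array $\tilde a_\pi\tilde b_\sigma$ is a relabeling of both $\tilde a_{\pi\circ\sigma^{-1}}\tilde b$ and $\tilde a\tilde b_{\sigma\circ\pi^{-1}}$, and these two composite permutations are uniform. It thus suffices to prove that $\tilde a_\pi\tilde b_\sigma$ satisfies $\mathrm{CLT}(\eta_aH_b)$.

**Step II. Compare each array with its additive version.** The arrays $\tilde a_\pi$, $a^*$ and $\tilde a_\pi-a^*$ are exchangeable by Lemma A.3. The first is balanced because its average is zero and $m_2(\tilde a_\pi)\le\overline{a^2}$. The second is balanced because $m_2(a^*)=2\eta_a$ and $n\,\mathbb E^*(\overline{a^*})^2=4\eta_a$. Hence their difference is balanced too.

With $d_i=f_{\pi(i)}-f_i^*$, we have

$$
(\tilde a_\pi-a^*)_{ij}=(h_\pi)_{ij}+(d_i+d_j-\bar a).
$$

Since $\pi$ is uniform, $m_2(h_\pi)=\overline{h^2}$, and $m_1(h_\pi)$ is the last average in (B.1). So $\mathbb E^*\|h_\pi\|^2\to0$ by (A.1). The entries $d_i+d_j-\bar a$ tend to zero in mean square by Lemma A.3 and (B.1), and hence so do their row means. Thus

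$$
\mathbb E^*\|\tilde a_\pi-a^*\|^2\to0 .
$$

All of these conclusions also hold for each coordinate of $\tilde b_\sigma$, $b^*$ and $\tilde b_\sigma-b^*$.

**Step III. Multiply.** Put $\xi_i=f_i^*g_i^*$ and $r_{ij}=f_i^*g_j^*+f_j^*g_i^*$. Then

$$
\tilde a_\pi\tilde b_\sigma=(\xi_i+\xi_j)_{i\ne j}+r+(\tilde a_\pi-a^*)\tilde b_\sigma+a^*(\tilde b_\sigma-b^*).
$$

The last two terms are negligible by Step II and Lemma A.2, applied to each coordinate. The $f_i^*$'s and $g_i^*$'s are independent and centered, so each coordinate of $r$ has $m_2=O(1)$ and $m_1=m_0=0$. Hence $r$ is negligible by (A.2). Finally, the $\xi_i$'s are i.i.d. from a fixed law with mean zero and covariance $\eta_aH_b$. Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.1.* The denominator of $\hat\rho^\pi$ does not depend on $\pi$. By the strong law, it converges almost surely to $\{\operatorname{Var}(a_{12})\operatorname{Var}(b_{12})\}^{1/2}>0$. Proposition 3.2 and Slutsky's theorem now give $T^\pi\rightsquigarrow\mathcal N(0,1)$ and $\sqrt n\hat\rho^\pi\rightsquigarrow\mathcal N(0,\nu_{\mathrm s})$ for almost every data sequence. The limiting distribution functions are continuous, so the convergence is uniform in $t$. ∎

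### B.2 Proofs of Proposition 3.1 and Corollary 3.1

*Proof of Proposition 3.1.* Let $z$ be a kernel array with mean zero and first-order projections $\xi_i$. Each coordinate of $z_{ij}-\xi_i-\xi_j$ has $m_2=O(1)$ and $m_1=m_0=0$. By (A.2) and Lemma A.1, $z$ satisfies $\mathrm{CLT}(H_z)$ under the sampling law.

Assume again that $a$ and $b$ have mean zero, and apply this fact to $a$, $b$ and $\phi=ab$. In particular, $\bar a$ and $\bar b$ are $O_{\mathbb P}(n^{-1/2})$. The array

$$
\tilde a\tilde b-\phi=-\bar a\,b-a\,\bar b+\bar a\,\bar b
$$

has average $-\bar a\bar b=O_{\mathbb P}(1/n)$ and seminorm $o_{\mathbb P}(1)$. Hence $\tilde a\tilde b$ satisfies $\mathrm{CLT}(H_\phi)$. This argument also allows $b$ to be a vector. The strong law and Slutsky's theorem finish the proof. ∎

*Proof of Corollary 3.1.* Among the $n!$ data sets $(a_\tau,b)$, at most a fraction $t$ have $p_{\mathrm{QAP}}\le t$. Under $\mathrm H_{0\mathrm s}$ they all have the same law, which proves the first claim. For the second, Theorem 3.1 gives $p_{\mathrm{QAP}}-2\{1-\Phi(|T|)\}\to0$ almost surely. By Proposition 3.1, $2\{1-\Phi(|T|)\}$ is asymptotically uniform on $(0,1)$. ∎

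### B.3 Proofs of Proposition 4.1 and Theorem 4.1

One bound controls the effect of estimating the residuals. Let $s=1+a^2+|b|^2+|c|^2$. A nonnegative array $z$ satisfies $\|z\|\le n^{-1/2}\sum_i\bar z_i=\sqrt n\,\bar z$. So, for every positive integer $K$,

$$
\|s\|\le K+\sqrt n\;\overline{s\mathbf 1\{s>K\}}.
$$

Apply the strong law and then let $K\to\infty$. This gives

$$
\|s_\pi\|=\|s\|=o(\sqrt n)\quad\text{almost surely}. \tag{B.2}
$$

*Proof of Proposition 4.1.* By Section B.2, $\tilde e\tilde w$ satisfies $\mathrm{CLT}(H_\phi)$. Also, $\hat\Sigma\to\Sigma$. Put $\delta=\hat\Sigma^{-1}\overline{\tilde e\tilde w}=O_{\mathbb P}(n^{-1/2})$, so that $\hat\vartheta=F^\top\delta$ and $\hat e=\tilde e-\delta^\top\tilde w$. By (B.2),

$$
\|\hat e\tilde w-\tilde e\tilde w\|\le|\delta|\,\big\||\tilde w|^2\big\|=o_{\mathbb P}(1).
$$

By (1.1), $\hat V$ converges in probability to $4F^\top\Sigma^{-1}H_\phi\Sigma^{-1}F$. This is the covariance of the normal limit of $\sqrt n\hat\vartheta$, so $W\rightsquigarrow\chi^2_p$. ∎

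*Proof of Theorem 4.1.* Fix a data sequence outside the null sets of (B.2) and of the finitely many applications of the strong law and Proposition 3.2 below. Stochastic orders refer to $\pi$. Take $(y,x)$ from Table 2.

**Step I. Partial out $c$.** The centered arrays $y$ and $x$ differ from the outcome and the regressors of interest by linear functions of $(1,c)$. Let $y-\gamma^\top\tilde c$ and $\check x=x-\Gamma\tilde c$ be their sample residuals on $\tilde c$, and put $\hat M=\overline{\check x\check x^\top}$. In the permuted regression, block inversion gives $F^\top\hat\Sigma^{-1}\tilde w_{ij}=\hat M^{-1}\check x_{ij}$. This yields the Frisch–Waugh–Lovell formulas

$$
\hat\vartheta^\pi=\hat M^{-1}\overline{y\check x},\qquad
\hat e^\pi=y-\gamma^\top\tilde c-\check x^\top\hat\vartheta^\pi,\qquad
\hat V^\pi=4\hat M^{-1}\hat H(\hat e^\pi\check x)\hat M^{-1}.
$$

**Step II. Find the limit of the coefficient.** The differences $\hat u-\tilde u$ and $\hat v-\tilde v$ are linear in $\tilde c$. Their coefficients do not depend on $\pi$, and they tend to zero by the strong law. Expand $yx$ accordingly and apply Proposition 3.2 to each product. The terms with vanishing coefficients are negligible, so $yx$ satisfies $\mathrm{CLT}(H)$.

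In each row of Table 2, the unpermuted member of $(y,x)$ has sample covariance zero with $c$. By the same expansion, the permuted member has sample covariance $O_{\mathbb P}(n^{-1/2})$ with $c$. Thus one of $\gamma$ and $\Gamma$ is zero, and the other is $O_{\mathbb P}(n^{-1/2})$. It follows that $\overline{y\check x}=\overline{yx}$ and that $\hat M\to M$ in probability. The matrix $M$ is nonsingular because $\Sigma$ is. Hence $\sqrt n\hat\vartheta^\pi\rightsquigarrow\mathcal N(0,4M^{-1}HM^{-1})$.

**Step III. Find the limit of the variance estimator.** Each of $\gamma$, $\Gamma$ and $\hat\vartheta^\pi$ is $O_{\mathbb P}(n^{-1/2})$. Entrywise, with factors that do not depend on $(i,j)$,

$$
|\hat e^\pi\check x-yx|\le O_{\mathbb P}(n^{-1/2})\,(y^2+|x|^2+|\tilde c|^2)\le O_{\mathbb P}(n^{-1/2})\,(s+s_\pi).
$$

By (B.2), $\|\hat e^\pi\check x-yx\|=o_{\mathbb P}(1)$. Then (1.1) gives $\hat V^\pi\to4M^{-1}HM^{-1}$ in probability, so $W^\pi\rightsquigarrow\chi_p^2$. The limiting distribution function is continuous, so the convergence is uniform. ∎
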